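# On Dependent Compressive Ensembles: How Few Oblivious Projections Can Approximate the Infinite Ensemble Precision Matrix by Averaging?

Claude

*Autonomous unpublished manuscript*

## Abstract

A singular $d\times d$ covariance of rank $\rho$ has a regularised inverse obtained by averaging the inverses of $m$ random $k$-dimensional compressions. Kabán (2017) bounded the number of independent Gaussian projections that bring this average close to its limit. We determine how far that bound can be improved by drawing the projections, together with non-negative weights, from any joint distribution that does not depend on the covariance.

Assume $8\le\rho\le d/4$ and $k\le\rho/2$, and take the worst case over covariances whose condition number on their range is at most a fixed $\kappa\ge49$. For $d/k\le m\le c_0d^2$, with $c_0$ an absolute constant, the best possible expected relative error in spectral norm has order

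$$\min\Big\{1,\ \sqrt{\frac{d}{\rho m}}+\frac{d}{km}\sqrt{m^{4/(\rho-k+1)}-1}\Big\}.$$

The upper bound comes from cutting random rotations into blocks. Consequently, for fixed $k$ and a small fixed tolerance, such an ensemble can have size $O(d)$ if and only if $\rho=\Omega(\log d)$. The restriction on $m$ cannot be dropped: for $k=1$, $\rho=d/4$ and $d$ a power of 4, the optimal error falls from order $1/d$ to $d^{-3/2+o(1)}$ when $m$ grows from $c_0d^2$ by a constant factor.

**Keywords:** Ensemble Learning, Compressive Learning, Random Matrix Theory, Minimax Lower Bounds, Orthogonal Monte Carlo

## 1. Introduction

When there are fewer observations than features, the sample covariance must be regularised before it can be inverted. Marzetta et al. (2011) do this by compressing it, inverting in the small space, and averaging over compressions. The same matrix appears in ensembles of randomly projected Fisher discriminants (Durrant & Kabán, 2015). For a positive semi-definite $d\times d$ matrix $M$ of rank $\rho$, it is

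$$\mathrm{ic}_k(M)=\mathrm E[R^T(RMR^T)^{-1}R],$$

where $R$ is a $k\times d$ standard Gaussian matrix.

Kabán (2017) asked how many independent copies of $R$ approximate this expectation to relative error $\epsilon$; see also Kabán (2020). Her bound is $m=O(d/\epsilon^{2+2/\eta})$, where $\eta>0$ is a tail parameter. It assumes finite $k$, a bounded condition number on the range of $M$, and $\rho-k+1=\Omega(\log(d-\rho))$. She also proposed studying non-Gaussian projections and other ways of combining the members.

The user is free to choose the projections. They could be sparse, structured, dependent or deterministic, and they could carry unequal weights. Can any such choice remove the logarithmic condition, or reduce the ensemble size?

To make this precise, note that $R^T(RMR^T)^{-1}R$ depends on $R$ only through the orthogonal projector $P=QQ^T$ onto its row space, where $Q^TQ=I_k$. It equals

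$$X_P(M)=Q(Q^TMQ)^{-1}Q^T.$$

An *oblivious ensemble* of size $m$ is a random family $(w_i,P_i)_{i\le m}$ of weights $w_i\ge0$ and rank $k$ projectors. Its law may depend on $d,\rho,k,m,\kappa$, but not on $M$. Let $\mathcal M_\kappa$ be the set of positive semi-definite matrices of rank $\rho$ whose non-zero eigenvalues have ratios at most $\kappa$. We study

$$\mathcal E(m)=\inf_{\text{oblivious ensembles}}\ \sup_{M\in\mathcal M_\kappa}\ \frac{\mathrm E\,\|\sum_i w_iX_{P_i}(M)-\mathrm{ic}_k(M)\|}{\|\mathrm{ic}_k(M)\|}.\tag{1}$$

Here $\|\cdot\|$ is the spectral norm, and a singular compression with positive weight counts as infinite error. Throughout, we assume

$$8\le\rho\le d/4,\qquad 1\le k\le\rho/2,\qquad\text{and write}\quad \nu=\rho-k+1.\tag{2}$$

Thus $\nu\ge5$, $\nu>k$ and $\rho/2<\nu\le\rho$.

Orthogonal sampling is an established way to reduce variance (Yu et al., 2016). Lin et al. (2020) prove concentration bounds for it for scalar integrands, and find empirically that coupling different orthogonal blocks can help further. Cubature on Grassmannians can beat the Monte Carlo rate for smooth integrands as $m\to\infty$ in fixed dimension (Breger et al., 2016; Sorokin et al., 2026). Our integrand is matrix-valued and unbounded, and the dependence on dimension is the point at issue. We know of no earlier lower bound for it that covers all oblivious ensembles.

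## 2. Technical ingredients

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|Z\|_p=(\mathrm E\|Z\|_F^p)^{1/p}$ for a random scalar or matrix. Constants $c,C>0$ may change from line to line. They are absolute unless a dependence is indicated. Proofs are in the Appendix.

### 2.1. Overlapping compressions of a Wishart matrix

Let $G$ be a $d\times\rho$ standard Gaussian matrix, and set

$$Y_P=(\nu-2)X_P(GG^T),\qquad\text{so that}\quad\mathrm EY_P=P.$$

Let $J_r$ be the entrywise projection onto the Hermite chaos of order $r$ in $G$. The first lemma controls the dependence between different compressions. Part (a) is a Gaussian form of the variance drop inequality (see Madiman & Barron, 2007).

**Lemma 1.** *(a) Let $\gamma$ be a finite positive measure on projectors, and let each $f_P$ be a centred, square integrable real function of $PG$. Then*

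$$\mathrm{Var}\int f_P\,\mathrm d\gamma\le\Big\|\int P\,\mathrm d\gamma\Big\|\int\mathrm Ef_P^2\,\mathrm d\gamma.$$

*(b) Let $f$ be a square integrable map from $k\times\rho$ matrices to symmetric $k\times k$ matrices, with $f(Og)=Of(g)O^T$ for all orthogonal $O$. Put $F_P=Qf(Q^TG)Q^T$. Then*

$$0\le\mathrm E\langle J_rF_P,J_rF_{P'}\rangle\le\|PP'\|^{r+2}\,\|J_rF_P\|_2^2.$$

*If $f$ is centred, then also $\mathrm E\langle F_P,F_{P'}\rangle\le(\mathrm{Tr}\,PP')^2\|F_P\|_2^2$.*

Next we shrink the variance in one direction. Fix $\delta\in(0,1)$. For a unit vector $x$, let $\Pr_x$ be the law under which the columns of $G$ are independent $N(0,\Sigma_x)$, where $\Sigma_x=I-\delta xx^T$. Its density with respect to the standard law is

$$\ell_x=(1-\delta)^{-\rho/2}\exp\Big(-\frac{\delta\|G^Tx\|^2}{2(1-\delta)}\Big).$$

**Lemma 2.** *Let $P$ have rank $k$ and put $z=x^TPx$.*

*(a) Under $\Pr_x$ we have $x^TY_Px=\frac{z}{1-\delta z}\,\xi_P$, where $\xi_P\sim(\nu-2)/\chi^2_\nu$.*

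*(b) Suppose $\delta^2=1-m^{-2/\nu}$. The average of $\mathrm E[\ell_x\ell_y]$ over unit vectors $y$ in the range of $P$ is at most*

$$1+z\log m+4m\,\frac{(1-\delta)z^2}{1-\delta z}.$$

### 2.2. Tools from the literature

**Theorem 3 (Barthe et al., 2011, Proposition 11).** *Split the columns of a Haar distributed element of $SO(d)$ into disjoint blocks $Q_j$. For non-negative measurable functions $f_j$,*

$$\mathrm E\prod_jf_j(Q_j)\le\prod_j\big(\mathrm Ef_j(Q_j)^2\big)^{1/2}.$$

We also use the following facts.

- **(F1)** If $W$ is a $k\times k$ Wishart matrix with $\rho$ degrees of freedom and scale $\Sigma$, then $\mathrm EW^{-1}=\Sigma^{-1}/(\nu-2)$. For $y\ne0$, also $y^T\Sigma^{-1}y/y^TW^{-1}y\sim\chi_\nu^2$ (Muirhead, 1982).
- **(F2)** If $\Sigma=I$, then under (2), $\Pr\{\rho\|W^{-1}\|>t\}\le(4e^2/t)^{\nu/2}$. This follows from Chen and Dongarra's bound (Halko et al., 2011, Proposition A.3), or from the $\chi^2$ Chernoff bound when $k=1$.
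- **(F3)** A 1-Lipschitz function on $S^{n-1}$, or on $SO(n)$ with the Frobenius metric, deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$ (Vershynin, 2018).
- **(F4)** There is a set of at most $9^n$ unit vectors over which $\|A\|\le2\max|x^TAx|$ for every symmetric $n\times n$ matrix $A$ (Vershynin, 2018).
- **(F5)** A 1-Lipschitz function of $G$ has variance at most 1. If $Z=J_rZ$ and $p\ge2$, then $\|Z\|_p\le(p-1)^{r/2}\|Z\|_2$ (the Gaussian Poincaré and hypercontractive inequalities).

Finally, a rank $\rho$ projector $\Pi$ satisfies $\mathrm{ic}_k(\Pi)=\frac k\rho\Pi+\frac k{\nu-2}(I-\Pi)$ (Kabán, 2017). Since $\mathrm{ic}_k$ reverses the semi-definite order,

$$\frac{k}{(\nu-2)\lambda_{\max}(M)}\le\|\mathrm{ic}_k(M)\|\le\frac{k}{(\nu-2)\lambda_{\min\neq0}(M)}.\tag{3}$$

## 3. Determining the optimal ensemble size

Define

$$\psi(m)=\sqrt{m^{4/\nu}-1},\qquad\Phi(m)=\sqrt{\frac d{\rho m}}+\frac d{km}\,\psi(m).$$

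**Definition 4 (Orthogonal ensemble).** *If $k$ divides $d$, draw $L$ independent Haar rotations and cut each into $d/k$ blocks $Q_i$ of $k$ columns. Use $R_i=Q_i^T$ with equal weights. Otherwise, do this in dimension $k\lceil d/k\rceil$ and keep the first $d$ columns of each $R_i$. The size is $m=L\lceil d/k\rceil$.*

### 3.1. Roadmap

Lemma 5 exchanges the roles of the two sources of randomness, so that the ensemble is fixed and $M$ is Wishart. Lemma 6 gives the first term of $\Phi$, by showing that the first-order fluctuations of the members cannot cancel when $m\le c_0d^2$. Lemma 7 gives the second term, by hiding a direction of small variance inside one member. Lemma 8 shows that the orthogonal ensemble incurs no larger error.

### 3.2. Splitting up the problem

Fix a deterministic ensemble. Let $\alpha$ be the measure with mass $a_i=dw_i/k$ at $P_i$, and write $|\alpha|=\sum_ia_i$. Let $\beta$ be the rotation invariant measure of mass $d/k$ on rank $k$ projectors. Put

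$$D=\int Y_P\,\mathrm d(\alpha-\beta),\qquad\Delta=\mathrm E_G\|D\|.$$

Thus $D$ is $(\nu-2)d/k$ times the error at $M=GG^T$. Jensen's inequality gives

$$\Big\|\int P\,\mathrm d\alpha-I\Big\|\le\Delta.\tag{4}$$

In particular, if $\Delta\le1/2$, then

$$m\ge d/k,\qquad\Big\|\int P\,\mathrm d\alpha\Big\|\le\frac32,\qquad\frac d{2k}\le|\alpha|\le\frac{3d}{2k}.\tag{5}$$

**Lemma 5.** *For $d$ above an absolute constant, every oblivious ensemble has worst-case expected relative error over $\mathcal M_{49}$ at least $\frac1{32}\mathrm E\Delta-de^{-d/64}$. Here $\mathrm E\Delta$ averages over the draw of the ensemble.*

**Lemma 6.** *There is an absolute $c_0\in(0,1/64]$ such that, if $m\le c_0d^2$ and $\Delta\le1/2$, then $\Delta\ge\frac1{16}\sqrt{d/(\rho m)}$.*

**Lemma 7.** *Under the same hypotheses, $\Delta\ge c\,\frac d{km}\psi(m)$.*

Lemma 6 combines a Cramér–Rao type argument with the frame potential bound of Welch (1974). Lemma 7 adapts the second moment method for spiked Wishart models (see Perry et al., 2018), with a prior on the spike built from the ensemble itself.

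**Lemma 8.** *For every $\kappa\ge1$, $M\in\mathcal M_\kappa$ and $L\ge1$, the orthogonal ensemble is unbiased for $\mathrm{ic}_k(M)$ and has expected relative error at most $C_\kappa\Phi(m)$.*

### 3.3. Main result

**Theorem 9.** *There are absolute constants $c,c_0>0$ with the following property. Assume (2), $\kappa\ge49$ and $1\le m\le c_0d^2$. If $m<d/k$, then $c\le\mathcal E(m)\le1$. If $m\ge d/k$, then*

$$c\min\{1,\Phi(m)\}\le\mathcal E(m)\le C_\kappa\min\{1,\Phi(m)\}.$$

*The upper bound also holds for all $m\ge d/k$ above $c_0d^2$.*

**Remark 10.** *For $m\le c_0d^2$, the independent, equally weighted Gaussian ensemble has worst-case expected relative error over $\mathcal M_{49}$ at least $c\sqrt{d/(km)}$. It therefore loses a factor of order at least $\sqrt{\rho/k}$ whenever the first term of $\Phi$ dominates.*

Let $m^*(\epsilon)$ be the least $m$ with $\mathcal E(m)\le\epsilon$.

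**Corollary 11 (Necessary and sufficient ensemble size).** *Assume (2) and $\kappa\ge49$. Let $0<\epsilon\le\epsilon_0$, a small absolute constant.*

*(i) Up to factors depending only on $\epsilon$ and $\kappa$,*

$$m^*(\epsilon)\asymp(d/k)^{\nu/(\nu-2)}.$$

*(ii) If $\rho\ge\log d$ and $\epsilon\ge(d\rho)^{-1/2}$, then up to factors depending only on $\kappa$,*

$$m^*(\epsilon)\asymp\frac dk+\frac d{\rho\epsilon^2}+\frac d{k\epsilon}\sqrt{\frac{\log(d/k)}\rho}.$$

By (i), for fixed $k$, $\epsilon$ and $\kappa$, linear size is possible exactly when $\rho=\Omega(\log d)$. So in the range (2), Kabán's logarithmic condition is necessary for every oblivious ensemble. For instance, with $\rho=8$ and $k=4$ the optimal size has order $d^{5/3}$.

In (ii), the term in $\epsilon^{-2}$ does not involve $k$. Once it dominates, coupled one-dimensional projections need the same order of members as projections of dimension $\rho/2$.

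## 4. An example beyond quadratic size

Orthonormal bases are *mutually unbiased* if vectors from different bases have inner product $\pm d^{-1/2}$. When $d$ is a power of 4, $\mathbb R^d$ has $d/2+1$ such bases (Calderbank et al., 1997).

**Proposition 12.** *Assume (2), $k=1$, $d$ a power of 4, and $\rho\ge C_\kappa\log d$. Apply one Haar rotation to all $m=d(d+2)/2$ vectors of these bases, and use equal weights. For every $M\in\mathcal M_\kappa$, the expected relative error is at most $C_\kappa\sqrt{\log d}/\rho^{3/2}$.*

The next bound limits what larger constructions can achieve.

**Proposition 13.** *Assume (2) and $\kappa\ge49$. For each integer $t\ge2$ there is $c_t>0$ such that, for $d/k\le m\le c_t(d/k)^t$,*

$$\mathcal E(m)\ge\frac{c_t}{\log^{t-1}d}\sqrt{\frac d{km}}\Big(\frac k\rho\Big)^{(t-1)/2}.$$

Take $k=1$, $\rho=d/4$ and $d$ a large power of 4. Theorem 9 gives $\mathcal E(\lfloor c_0d^2\rfloor)\asymp1/d$. Propositions 12 and 13, with $t=3$, give

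$$\frac{c\,d^{-3/2}}{\log^2d}\le\mathcal E\Big(\frac{d(d+2)}2\Big)\le C_\kappa d^{-3/2}\sqrt{\log d}.$$

So the quadratic range in Theorem 9 is in general best possible up to a constant, and the example is optimal up to logarithms.

## 5. Conclusions and future work

Under (2) and for $\kappa\ge49$, we found the minimax error of oblivious ensembles with up to $c_0d^2$ members. Orthogonal coupling attains it whenever $\Phi(m)\le1$, and no oblivious ensemble avoids the cost of heavy tails at small rank.

Our lower bounds are worst-case over $\mathcal M_\kappa$, and they concern non-negative weights chosen without seeing $M$. They do not cover data-dependent weights or non-linear aggregation. We have also not determined the optimal order for $k>\rho/2$, for $\rho>d/4$, or for general $m>c_0d^2$.

## Appendix: Proofs

### A.1. Proofs of Lemmas 1 and 2

**Lemma 1(a).** By orthogonality, it suffices to treat one chaos of order $r\ge1$. The coefficient tensor $\theta_P$ of $J_rf_P$ is fixed by the projector $\hat P$ that acts as $P\otimes I_\rho$ on its first factor. For any unit tensor $s$,

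$$\int\langle s,\theta_P\rangle\,\mathrm d\gamma=\int\langle\hat Ps,\theta_P\rangle\,\mathrm d\gamma\le\Big\|\int P\,\mathrm d\gamma\Big\|^{1/2}\Big(\int\|\theta_P\|_F^2\,\mathrm d\gamma\Big)^{1/2}.$$

**Lemma 1(b).** By equivariance, $F_P$ does not depend on the choice of $Q$. Choose $Q,Q'$ so that $\Gamma=Q^TQ'$ is diagonal and non-negative. If $\theta$ is the normalised coefficient tensor of $J_rf$, the inner product in question is

$$\big\langle\theta,\ (\Gamma^{\otimes2}\otimes(\Gamma\otimes I_\rho)^{\otimes r})\,\theta\big\rangle.$$

This operator is positive semi-definite with norm $\|PP'\|^{r+2}$. Taking $O=-I$ shows that $f$ is even, so a centred $f$ involves only orders $r\ge2$. Sum over these and use $\|PP'\|^2\le\min\{1,\mathrm{Tr}\,PP'\}$. ∎

**Lemma 2.** Part (a) is (F1) with $y=Q^Tx$ and scale $I-\delta yy^T$.

For (b), Gaussian integration gives $\mathrm E\ell_x\ell_y=(1-\delta^2(x^Ty)^2)^{-\rho/2}$. Put $s=\delta^2z$ and $b=\nu/2$. For $y$ uniform on $S^{k-1}$, the volume formula for an ellipsoid gives $\mathrm E(1-sy_1^2)^{-k/2}=(1-s)^{-1/2}$. The required average is therefore

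$$\mathrm E(1-sy_1^2)^{-\rho/2}\le(1-s)^{-(\rho-k)/2}(1-s)^{-1/2}=(1-s)^{-b}.$$

The function $g(s)=(1-s)^{1-b}$ has non-negative Taylor coefficients, so $g(s)\le1+(b-1)s+z^2g(\delta^2)$. Dividing by $1-s$ gives

$$(1-s)^{-b}\le1+bs+\frac{z^2\,(b\delta^4+g(\delta^2))}{1-s}.$$

Now use $b\delta^2\le\log m$, $1-s\ge1-\delta z$, and

$$b\delta^4\le1+(b-1)\delta^2\le g(\delta^2)=m(1-\delta^2)\le2m(1-\delta).\qquad∎$$

### A.2. Proof of Lemma 5

Let $\Omega$ be the event that all singular values of $G$ lie in $[\sqrt d/4,\,7\sqrt d/4]$. Since $\rho\le d/4$, the standard Gaussian singular value bound gives $\Pr(\Omega^c)\le2e^{-d/32}$. On $\Omega$ we have $GG^T\in\mathcal M_{49}$, and by (3) the relative error is at least $\|D\|/16$.

By (F1), $\|\mathrm{Tr}\,Y_P\|_2\le\sqrt3\,k$. By (4), $k|\alpha|\le d(1+\Delta)$. Hence

$$\|D\|_2\le\sqrt3\,d\,(2+\Delta).\tag{6}$$

For large $d$, Cauchy–Schwarz gives $\mathrm E[\|D\|1_{\Omega^c}]\le\Delta/2+5de^{-d/64}$. Subtract this from $\Delta$ and average over the ensemble. The supremum over $M$ is at least the integral over $\Omega$, which proves the claim. ∎

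### A.3. Proof of Lemma 6

Let $U_\gamma=\int P\otimes P\,\mathrm d\gamma$, so that $\|U_\gamma\|_F^2=\iint(\mathrm{Tr}\,PP')^2\,\mathrm d\gamma\,\mathrm d\gamma$. Put $\sigma=\alpha-\beta$ and $u=\|U_\sigma\|_F$.

**Step 1: the linear part of the error.** By (F1), the mean of $Y_P$ under column covariance $I+tH$ is $X_P(I+tH)$. Differentiating at $t=0$ gives

$$\mathrm E\big[Y_P\,\mathrm{Tr}(H(GG^T-\rho I))\big]=-2PHP.$$

As $H$ runs over an orthonormal basis of symmetric matrices, the variables $\mathrm{Tr}(H(GG^T-\rho I))/\sqrt{2\rho}$ are orthonormal. Bessel's inequality and the identity $\sum_HHAH=\frac12(A^T+\mathrm{Tr}(A)I)$ yield

$$\|D\|_2^2\ge\frac2\rho\sum_H\Big\|\int PHP\,\mathrm d\sigma\Big\|_F^2=\frac{u^2+u'}\rho,\qquad u'=\iint\mathrm{Tr}(PP'PP')\,\mathrm d\sigma\,\mathrm d\sigma.$$

The three tensors obtained by integrating $P_{pq}P_{rs}$, $P_{pr}P_{qs}$ and $P_{ps}P_{qr}$ against $\sigma$ have squared norms $u^2$ and pairwise inner products $u'$. Their sum has squared norm $3u^2+6u'\ge0$. Therefore $\|D\|_2\ge u/\sqrt{2\rho}$.

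**Step 2: $u$ is large.** Regard $U_\gamma$ as an operator on symmetric matrices. By invariance, $U_\beta$ has eigenvalue $k$ on $I$ and is scalar on the traceless subspace. That subspace has dimension at least $d^2/2$, and the trace of $U_\beta$ on it is at most $d$. So this block has Frobenius norm at most $\sqrt2$, and

$$\|U_\beta\|_F\le2k,\qquad\|U_\alpha\|_F\le u+2k.\tag{7}$$

With $\bar P_i=P_i-\frac kdI$, the traceless block of $U_\alpha$ has squared norm

$$\sum_{i,j}a_ia_j\langle\bar P_i,\bar P_j\rangle^2\ge\frac{|\alpha|^2}m\,k^2\Big(1-\frac kd\Big)^2\ge\frac{49d^2}{256m}.$$

As $m\le d^2/64$, it follows that $u\ge\frac{7d}{16\sqrt m}-\sqrt2\ge\frac d{4\sqrt m}\ge2$.

**Step 3: from the second moment to the first.** For a constant $A$, let $f(g)$ be the positive part of $(\nu-2)(gg^T)^{-1}-AI$, minus its mean. By (F2),

$$\|f\|_2^2\le5kA^2(4e^2/A)^{\nu/2}.$$

Since $\nu\ge5$, $k<\nu$ and $\rho<2\nu$, a large absolute $A$ ensures $6k\|f\|_2\le1/(4\sqrt\rho)$. Set $D_2=\int F_P\,\mathrm d\sigma$, with $F_P$ as in Lemma 1(b). That lemma and (7) give

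$$\|D_2\|_2\le\|f\|_2(u+4k)\le3k\|f\|_2\,u\le\frac u{8\sqrt\rho}.$$

Up to an additive constant, $D_1=D-D_2$ equals $\int Qf_1(Q^TG)Q^T\,\mathrm d\sigma$, where $f_1(g)$ is $(\nu-2)(gg^T)^{-1}$ with its eigenvalues capped at $A$.

The map $f_1$ is $C/\sqrt\rho$-Lipschitz in Frobenius norm. Indeed, it is a block of the scalar function $s\mapsto\min\{(\nu-2)/s^2,A\}$ applied to $\left(\begin{smallmatrix}0&g\\g^T&0\end{smallmatrix}\right)$, and scalar Lipschitz functions act on symmetric matrices with the same Frobenius Lipschitz constant. For $\gamma\in\{\alpha,\beta\}$ and any matrix $Z$, (5) gives

$$\int\|PZ\|_F\,\|P(G-G')\|_F\,\mathrm d\gamma\le\tfrac32\|Z\|_F\|G-G'\|_F.$$

By duality, $D_1$ is a $C/\sqrt\rho$-Lipschitz function of $G$. Then (F5) gives $\|D_1\|_1\ge\|D_1\|_2-C/\sqrt\rho$, so

$$\|D\|_1\ge\|D\|_2-2\|D_2\|_2-\frac C{\sqrt\rho}\ge\frac{(2^{-1/2}-\frac14)u-C}{\sqrt\rho}\ge\frac u{4\sqrt\rho}.$$

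The last step holds for small $c_0$, since $u\ge1/(4\sqrt{c_0})$. Finally, $\|D\|\ge\|D\|_F/\sqrt d$ gives

$$\Delta\ge\frac u{4\sqrt{\rho d}}\ge\frac1{16}\sqrt{\frac d{\rho m}}.\qquad∎\tag{8}$$

### A.4. Proof of Lemma 7

Write $v=\sqrt{d/(\rho m)}$ and $h=\frac d{km}\psi(m)$. By (8), $v\le16\Delta$.

Suppose first that $m>d^2/k^2$. Then $k>8$, so $\nu\ge9$, and $(h/v)^2\le\rho\,d^{8/\nu-1}$. This is at most 1 if $\rho\le d^{1/9}$, and otherwise at most $d^{8/\nu}\le C$. The claim follows in this case.

Assume from now on that $m\le d^2/k^2$. Then

$$k/d\le v,\qquad\sqrt{k/(\rho d)}\le v.\tag{9}$$

Take $\delta^2=1-m^{-2/\nu}$, so that $\psi(m)\le\sqrt2\,\delta/(1-\delta)$. Let $\mu$ be the law of $x$ when we choose $i$ with probability $p_i=a_i/|\alpha|$ and then choose a uniform unit vector in the range of $P_i$. With $\bar\ell=\int\ell_x\,\mathrm d\mu$,

$$\Delta\ge\mathrm E\frac{\|D\|\,\bar\ell}{1+\bar\ell}\ge\int\mathrm E_x\frac{x^TDx}{1+\bar\ell}\,\mathrm d\mu(x).\tag{10}$$

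By Lemma 2(a), $x^TDx=S_\alpha-S_\beta+N_\alpha-N_\beta$, where $z=x^TPx$ and

$$S_\gamma=\int\frac{\delta z^2}{1-\delta z}\,\xi_P\,\mathrm d\gamma,\qquad N_\gamma=\int z\,\xi_P\,\mathrm d\gamma.$$

Each $\xi_P$ has mean 1 and variance $2/(\nu-4)\le C/\rho$. By Jensen's inequality, $(\mathrm E_x\sqrt{\xi_P})^2\ge(\nu-2)/\nu\ge3/5$.

**Step 1: the main term.** Put $z_j=x^TP_jx$ and

$$q(x)=\sum_jp_j\frac{(1-\delta)z_j^2}{1-\delta z_j}.$$

By (5), $(\log m)\sum_jp_jz_j\le6\frac kd\log\frac dk\le3$. Lemma 2(b) therefore gives $1+\mathrm E_x\bar\ell\le5(1+mq(x))$. By Cauchy–Schwarz,

$$\mathrm E_x\frac{\xi_P}{1+\bar\ell}\ge\frac{(\mathrm E_x\sqrt{\xi_P})^2}{1+\mathrm E_x\bar\ell}\ge\frac3{25(1+mq(x))}.$$

If $x$ lies in the range of $P_i$, then $q(x)\ge p_i$. Since $q/(1+mq)$ increases with $q$,

$$\int\mathrm E_x\frac{S_\alpha}{1+\bar\ell}\,\mathrm d\mu\ge\frac{3|\alpha|}{25}\frac\delta{1-\delta}\sum_i\frac{p_i^2}{1+mp_i}\ge\frac{3|\alpha|}{50m}\frac\delta{1-\delta}\ge ch.\tag{11}$$

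The middle inequality is Cauchy–Schwarz, using $\sum_i(1+mp_i)=2m$.

**Step 2: the other terms.** Under the invariant law, $z\sim\mathrm{Beta}(k/2,(d-k)/2)$. Hence

$$\mathrm E_xS_\beta\le\int\frac{z^2}{1-z}\,\mathrm d\beta=\frac{k+2}{d-k-2}\le\frac{Ck}d,\qquad\int z^2\,\mathrm d\beta\le\frac{3k}d.$$

By (4), $|\mathrm E_x(N_\alpha-N_\beta)|\le\Delta$.

To bound the variances, write $G=\Sigma_x^{1/2}G_0$ with $G_0$ standard. Then $\xi_P$ is a function of $\tilde PG_0$, where $\tilde P$ is the projector

$$\tilde P=\Sigma_x^{1/2}P\Sigma_x^{1/2}+\frac{\delta\,\Sigma_x^{1/2}Pxx^TP\Sigma_x^{1/2}}{1-\delta z}.$$

The second summand is positive semi-definite with trace $\delta z$. So (5) gives $\|\int\tilde P\,\mathrm d\gamma\|\le3$ for $\gamma\in\{\alpha,\beta\}$, and Lemma 1(a) yields

$$\mathrm{Var}_xN_\gamma\le\frac C\rho\int z^2\,\mathrm d\gamma.$$

For a uniform unit vector $x$ in the range of $P_i$, the mean of $z_j^2$ is at most $3(\mathrm{Tr}\,P_iP_j)^2/k^2$. With (5), (7) and (8), this gives

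$$\int\mathrm{Var}_xN_\alpha\,\mathrm d\mu\le\frac{C(u+2k)^2}{\rho kd}\le C\Delta^2+\frac{Ck}{\rho d}.$$

By (9), these estimates together give $\int(\mathrm E_xS_\beta+\mathrm E_x|N_\alpha-N_\beta|)\,\mathrm d\mu\le C\Delta$. Substituting this and (11) into (10) yields $ch\le C\Delta$. ∎

### A.5. Proof of Lemma 8

Constants here may depend on $\kappa$. Padding $M$ with zeros makes both the estimator and $\mathrm{ic}_k(M)$ principal blocks of their padded versions. By (3), we may therefore assume that $k$ divides $d$. Unbiasedness holds because each $P_i$ is uniform.

Scale so that $\mathrm{Tr}\,M=d$. The non-zero eigenvalues of $M$ then lie in $[d/(\kappa\rho),\,\kappa d/\rho]$. Put

$$S=\sum_i\big(X_{P_i}(M)-\mathrm{ic}_k(M)\big),\qquad T_0=\sqrt{Lk/\rho}.$$

By (3), the relative error is at most $\kappa\|S\|/L$. It suffices to prove $\mathrm E\|S\|\le C(T_0+\psi(m))$.

**Step 1: the worst compression.** Let $B=Q^TMQ$ for a uniform frame $Q$. Realise it through $R^T=Q(RR^T)^{1/2}$ with $R$ Gaussian. Then $Q$ is independent of $RR^T$, and $\Pr\{\|RR^T\|\le16d\}\ge1/2$. Since $\|B^{-1}\|\le\|RR^T\|\,\|(RMR^T)^{-1}\|$, (F2) gives

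$$\Pr\{\|B^{-1}\|>t\}\le(C_1/t)^{\nu/2}.\tag{12}$$

On the sphere, $\omega\mapsto\|M^{1/2}\omega\|$ is $C\sqrt{d/\rho}$-Lipschitz and has mean square 1. So (F3) and (F4) give

$$\Pr\{\|B-I\|>t\}\le C9^ke^{-c\rho\min(t,t^2)}.\tag{13}$$

Fix a large constant $t_0\ge\max\{1,e^4C_1\}$. Then $\Pr\{\|B^{-1}-I\|>t\}$ is at most $C9^ke^{-c\rho t^2}$ for $t\le t_0$, and at most $(C_1/t)^{\nu/2}$ for $t\ge t_0$.

Let $\Lambda=\max_{i\le m}\|B_i^{-1}-I\|$, and integrate the union bound. If $\log m\ge\nu$, this gives $\mathrm E\Lambda\le Cm^{2/\nu}$. Otherwise it gives $\mathrm E\Lambda\le C\sqrt{(k+\log m)/\rho}+Cme^{-2\nu}$. Since $\psi(m)^2\ge4(\log m)/\nu$, both cases yield, for every $m\ge1$,

$$\mathrm E\Lambda\le C\big(\sqrt{k/\rho}+\psi(m)\big).\tag{14}$$

**Step 2: one quadratic form.** Fix a unit vector $x$ and orthonormal vectors $e_1,\dots,e_k$ in $x^\perp$. A uniform subspace has a frame

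$$Q=O\,[\,x\cos\vartheta+e_1\sin\vartheta,\ e_2,\dots,e_k\,].$$

Here $O$ is a Haar rotation fixing $x$, and it is independent of the angle $\vartheta$ between $x$ and the subspace. With $z=\cos^2\vartheta$, we have $x^TX_P(M)x=z(B^{-1})_{11}$.

For a large constant $A$, (12) and (13) show that $\|B\|,\|B^{-1}\|\le A$ outside an event of probability $Ce^{-\rho}$. When these bounds hold, $(B^{-1})_{11}=\phi^{-2}$, where

$$\phi=\min\{\|M^{1/2}Qs\|:\ s_1=1,\ \|s\|\le A^2\}.$$

This is because the minimiser without the norm constraint is the first column of $B^{-1}$ divided by $(B^{-1})_{11}$.

The function $\phi$ is $C\sqrt{d/\rho}$-Lipschitz in $O$ and in $\vartheta$. The angle $\vartheta$ has the law of the geodesic distance from a uniform point of the sphere to a fixed subsphere. Applying (F3) to each variable gives $\Pr\{|\phi-\mathrm E\phi|>t\}\le Ce^{-c\rho t^2}$. Also $\mathrm E\phi\ge\mathrm E\|B^{-1}\|^{-1/2}\ge c$.

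Set $b_x=(\mathrm E\phi)^{-2}$ and $\eta=(B^{-1})_{11}-b_x$. Using (12) for the far tail, we obtain

$$\Pr\{|\eta|>t\}\le Ce^{-c\rho t^2}\quad(t\le t_0),\qquad\|\eta\|_{7/3}\le C/\sqrt\rho.\tag{15}$$

The moment bound uses $7/3<5/2\le\nu/2$. By (14) with $m=1$, also $|b_x-1|\le C\sqrt{k/\rho}\le CT_0$.

**Step 3: a truncated exponential moment.** For $T>0$, let $\zeta=z\eta\,1\{|\eta|\le T\}$ and $\bar\zeta=\zeta-\mathrm E\zeta$. Put $s=|\lambda|/d$ and $y=s^2k^2/\rho$. We claim that

$$\mathrm Ee^{\lambda\bar\zeta}\le e^{Cy}\qquad\text{whenever }sT\le c.\tag{16}$$

The integer moments of $\chi=d\cdot z$ are at most those of $\chi_k^2$. Hence $\mathrm Ee^{\chi/4}\le2^{k/2}$, and so $\mathrm Ee^{(\chi-2k)_+/4}\le2$. Now

$$|\lambda\zeta|\le sT(\chi-2k)_++2sk|\eta|\,1\{|\eta|\le T\}.$$

Splitting at $|\eta|=1$ and using (15) and $k\le\rho$, we get

$$\mathrm E\exp\big(36sk|\eta|\,1\{|\eta|\le T\}\big)\le Ce^{Cy}+Ce^{36skT-c\rho}\le Ce^{Cy}$$

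when $sT$ is small. Cauchy–Schwarz and Jensen's inequality then give $\|e^{|\lambda\bar\zeta|}\|_9\le Ce^{Cy}$.

Also $\|\bar\zeta\|_{9/4}\le2\|z\|_{63}\|\eta\|_{7/3}\le Ck/(d\sqrt\rho)$. By Taylor's formula and Hölder's inequality,

$$\mathrm Ee^{\lambda\bar\zeta}\le1+\lambda^2\|\bar\zeta\|_{9/4}^2\,\|e^{|\lambda\bar\zeta|}\|_9\le1+Cye^{Cy}\le e^{2Cy},$$

which proves (16).

**Step 4: summing over the ensemble.** Orthogonality gives $\sum_iz_i=L$ exactly. The terms in $b_x$ therefore cancel:

$$x^TSx=\sum_i(z_i\eta_i-\mathrm Ez\eta).$$

Let $T\ge C_2T_0$ with $C_2$ large. On $\{\Lambda\le T/2\}$, no $\eta_i$ is truncated for any $x$. On this event, $x^TSx$ differs from $\sum_i\bar\zeta_i$ by at most

$$\frac{m\,\mathrm E[z\eta^2]}T\le\frac{m\|z\|_7\|\eta\|_{7/3}^2}T\le\frac{CL}{\rho T}\le CT.$$

Take $\lambda=\pm cd/T$. Theorem 3, independence of the rotations, and (16) give

$$\mathrm E\exp\Big(\lambda\sum_i\bar\zeta_i\Big)\le\big(\mathrm Ee^{2\lambda\bar\zeta}\big)^{m/2}\le e^{C\lambda^2T_0^2/d}\le e^{Cd}.$$

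By Markov's inequality and (F4), for a large constant $C_3$,

$$\Pr\{\|S\|>C_3T\}\le\Pr\{\Lambda>T/2\}+e^{-d}.$$

Integrate this up to $T=e^{d/2}T_0$. Beyond that point use Chebyshev's inequality with $\mathrm E\|S\|_F^2\le Ld\,\mathrm E\|B^{-1}\|^2\le Cd^2T_0^2$. The result is $\mathrm E\|S\|\le C(T_0+\mathrm E\Lambda)$, and (14) completes the proof. ∎

### A.6. Proofs of Theorem 9, Remark 10 and Corollary 11

**Theorem 9.** If $m<d/k$, then (4) gives $\Delta\ge1$. Otherwise, Lemmas 6 and 7 give $\Delta\ge c\min\{1,\Phi(m)\}\ge c/d$ for every deterministic ensemble. Decrease $c_0$ so that $1\le c_0d^2$ forces $d$ to be large, and apply Lemma 5.

For the upper bound, zero weights give error 1. If $m\ge d/k$, apply Lemma 8 with $L=\lfloor m/\lceil d/k\rceil\rfloor$. This uses $m'\in[m/2,m]$ members, and $\Phi(m')\le2\Phi(m)$. ∎

**Remark 10.** The matrices $\bar P_i$ are independent and centred, with constant squared Frobenius norm $k(1-k/d)$. Their sum $Z$ satisfies $\|Z\|_4^4\le3\|Z\|_2^4$, so $\|Z\|_1\ge c\sqrt{mk}$. Now (4) gives $\mathrm E\Delta\ge c\sqrt{d/(km)}$, and Lemma 5 applies. ∎

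**Corollary 11.** Both displayed expressions are at most $3d^2$. For the lower bounds we may thus assume $m=m^*(\epsilon)\le c_0d^2$. For small $\epsilon_0$, Theorem 9 then forces $m\ge d/k$ and $\Phi(m)\le C\epsilon$.

These imply $(\frac d{km})^2m^{4/\nu}\le1+C^2\epsilon^2$, which is the lower bound in (i). Together with $\psi(m)^2\ge4\log(d/k)/\rho$, they also give the lower bound in (ii).

For the upper bounds, take $m=\lceil KN\rceil$, where $N$ is the displayed expression and $K\ge1$. In (i), $\Phi(m)\le K^{-1/2}+K^{-3/5}$. In (ii), $m^{4/\nu}\le CK^{4/5}$, so

$$\psi(m)^2\le CK^{4/5}\,\frac{\log m}\rho\le CK^{4/5}\,\frac{\log(d/k)+mk/d}\rho.$$

This gives $\Phi(m)\le CK^{-1/10}\epsilon$. In each case, choose $K$ large. ∎

### A.7. Proof of Proposition 12

Constants may depend on $\kappa$. Let $\pi$ be uniform on the $m$ vectors and $\pi_0$ uniform on the sphere. Then

$$\Big\|\int\omega^{\otimes4}\,\mathrm d(\pi-\pi_0)\Big\|_F^2=\frac{3/2}m-\frac3{d(d+2)}=0.$$

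So the two measures have the same moments of orders two and four.

Scale so that $\mathrm{Tr}\,M=d$. Move the rotation onto $M$ by setting $N=O^TMO$ and $b=\omega^TN\omega$. Write $1/b=2-b+\varphi(b)$, where $\varphi(b)=(b-1)^2/b$. The polynomial part is integrated exactly, so by (3) the relative error is at most

$$\kappa d\,\Big\|\int\varphi(b)\,\omega\omega^T\,\mathrm d(\pi-\pi_0)\Big\|.$$

Let $\tau=A\sqrt{(\log d)/\rho}\le1/2$, with $A$ a large constant, and let $\tilde b$ be $b$ clipped to $[1-\tau,1+\tau]$. By (12), (13) and Cauchy–Schwarz, replacing $b$ by $\tilde b$ costs at most $Cd^{-2}$ in expectation. The map $b\mapsto\varphi(\tilde b)$ is $6\tau$-Lipschitz.

For $\gamma\in\{\pi,\pi_0\}$, put $Z_\gamma=d\int\varphi(\tilde b)\,\omega\omega^T\,\mathrm d\gamma$. These two matrices have the same mean. Changing $O$ to $O'$ changes $N$ by a traceless $H$ with $\|H\|_F\le2\|M\|\|O-O'\|_F$. For unit $x$, it changes $x^TZ_\gamma x$ by at most

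$$6\tau d\Big(\int(\omega^Tx)^4\,\mathrm d\gamma\int(\omega^TH\omega)^2\,\mathrm d\gamma\Big)^{1/2}=\frac{6\sqrt6\,\tau\|H\|_F}{d+2}\le\frac{C\tau}\rho\|O-O'\|_F.$$

By (F3) and (F4), $\mathrm E\|Z_\gamma-\mathrm EZ_\gamma\|\le C\tau/\rho$, which proves the claim. ∎

### A.8. Proof of Proposition 13

Choosing $c_t$ small forces $d$ to be large in terms of $t$. By Lemma 5, it then suffices to bound $\Delta$ for a deterministic ensemble, and we may assume $\Delta\le1/2$. Put $J=J_{2t-2}$ and $V=\|JY_P\|_2^2$.

The coefficient $h_x$ of $\delta^{t-1}$ in $\ell_x$ is the Laguerre polynomial $L_{t-1}^{(\rho/2-1)}(\|G^Tx\|^2/2)$, which lies in the chaos of order $2t-2$. Let $x,y$ be unit vectors in the range of $P$. Comparing coefficients in Lemma 2(a) and in the formula for $\mathrm E\ell_x\ell_y$ gives

$$\mathrm E[h_x\,x^TY_Px]=1,\qquad0\le\mathrm E[h_xh_y]\le\rho^{t-1}(x^Ty)^{2t-2}.$$

Let $Z$ be the average of $h_xxx^T$ over such $x$. Then $\mathrm E\langle Z,JY_P\rangle=1$ and $\|Z\|_2^2\le\rho^{t-1}(2t/k)^t$. Hence $V\ge c_tk^t/\rho^{t-1}$.

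For independent uniform projectors, (F3) and a net argument give $\mathrm E\|PP'\|^{2t}\le C_t(k/d)^t$. Apply the lower bound of Lemma 1(b) to $\alpha$ and its upper bound to $\beta$. For $m\le c_t(d/k)^t$, this gives

$$\|JD\|_2\ge\sqrt V\Big(\frac{|\alpha|}{\sqrt m}-C_t\frac dk\Big(\frac kd\Big)^{t/2}\Big)\ge\frac d{4k}\sqrt{\frac Vm}.$$

Take $p=4+\log d$. Applying Hölder's inequality and (F5) to $\|JD\|_2^2=\mathrm E\langle D,JD\rangle$ gives

$$a:=p^{1-t}\|JD\|_2\le\|D\|_{p/(p-1)}\le\|D\|_1^{1-2/p}\|D\|_2^{2/p}.$$

Here $a\ge c_td^{-t}$, and $\|D\|_2\le5d$ by (6). Thus $\|D\|_1\ge a\,(a/\|D\|_2)^{2/(p-2)}\ge c_ta$. Dividing by $\sqrt d$ gives the required bound on $\Delta$. ∎
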